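# The Optimal Cost of Forced Exploration in Smoothly Varying Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences in a matching market drift, a high-ranked agent must keep exploring, and doing so displaces the agents below it. Ghosh et al. (2022) call this *forced exploration*. If means drift by $\delta$ per round and preferences reverse in a generic way, their bounds give regret $\tilde O(T\delta^{2/3})$ for the top agent but only $\tilde O(T\delta^{1/3})$ for the next. We determine how much of this difference is necessary. For means that are $\beta$-Hölder in time, $1\le\beta\le2$, the minimax regret of the worst-off agent is $T\delta^{\kappa(\beta)}$ up to logarithmic factors, where
$$\kappa(\beta)=\min\Big\{\frac{\beta^2}{2\beta+1},\ \frac{3\beta}{2\beta+5}\Big\}.$$
Under a drift bound alone ($\beta=1$), the earlier rate therefore cannot be improved. With two derivatives, every agent attains the top agent's rate. In between there is a phase transition at $\beta=3/2$. The matching algorithm is decentralized and needs no black board. Both bounds rest on the observation that lower-ranked agents pay for the *bias* with which a higher-ranked agent locates a reversal of its preferences.

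## 1 Introduction

Participants in online labor and service markets learn what they like while they compete for it, and what they like changes over time. Ghosh et al. (2022) modeled this with competing bandits whose means drift slowly. In their algorithm, DNCB, an agent explores whenever a higher-ranked agent does. Its regret bound then involves the inverse *square* of the higher-ranked agent's gap, while the bound for that agent involves only the inverse gap. They prove no lower bound, so it has been unclear whether the extra cost belongs to the algorithm or to the market.

The difference is largest near a *reversal*, where one arm overtakes another. We study markets in which reversals occur one at a time and at nonzero speed. This is the generic situation, and for it we find the optimal rate.

**Model overview:** There are $N$ ranked agents and $k\ge N$ arms, and a contested arm goes to the highest-ranked agent that pulls it. In round $t$, agent $j$ has mean reward $f_{j,a}(\delta t)$ on arm $a$, for an unknown $\beta$-Hölder function $f_{j,a}$. Regret is measured against the current stable matching, exactly as in Ghosh et al. (2022).

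**Why does smoothness matter?** Suppose Agent 1's favorite arm changes from $b$ to $a$ at time $\tau$. A wrong pull at time $x$ costs Agent 1 only about $|x-\tau|$. Its effect on Agent 2 is of constant size, but it has a sign. If Agent 2 wants $a$, then early pulls of $a$ hurt it and late pulls of $b$ help it. To first order, Agent 2's regret is the bias in the *number* of rounds that Agent 1 spends on $a$. Smoothness decides how small this bias can be, and how much Agent 1 must pay to make it small.

### 1.1 Our Contributions

#### 1.1.1 Lower bound

Theorem 1 shows that every decentralized algorithm leaves some agent with regret $\tilde\Omega(T\delta^{\kappa(\beta)})$. It also gives a trade-off between Agent 1 and the others. To our knowledge, this is the first lower bound on forced exploration under drift.

#### 1.1.2 Algorithm

Theorem 2 attains the lower bound and the whole trade-off. It uses neither a black board nor the identity of the agent that wins a collision. The table lists the exponent of $\delta$ in the regret, so larger is better.

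| | general $\beta$ | $\beta=1$ | $\beta=3/2$ | $\beta=2$ |
|---|---|---|---|---|
| Bound of Ghosh et al. for Agent 2 | $1/3$ | $1/3$ | $1/3$ | $1/3$ |
| Optimal if Agent 1 keeps exponent $2/3$ | $\beta/3$ | $1/3$ | $1/2$ | $2/3$ |
| Optimal for the worst-off agent | $\kappa(\beta)$ | $1/3$ | $9/16$ | $2/3$ |

#### 1.1.3 Technical novelty

The reversal time is a nonlinear functional of the means, and an agent can act on a better estimate of it only by pulling the wrong arm. The lower bound adds a faint ripple to the gap. The direction in which the ripple moves the reversal cannot be determined until acting on it has become expensive. The algorithm switches early on purpose. It later returns to the old arm for a number of rounds set by a nearly unbiased second-order estimate of the reversal time.

## 2 Related work

**Bandits and matching markets.** Liu et al. (2020) introduced stable regret for competing bandits. For stationary serial dictatorships, Sankararaman et al. (2021) gave a decentralized algorithm and showed that the inverse squared gap is necessary. Xu et al. (2026) characterize how a central planner can divide logarithmic regret among agents in that setting, and Lin et al. (2024) study ties. For changing preferences, Muthirayan et al. (2022) assume a uniformly positive gap, which rules out continuous reversals. The closest work is Ghosh et al. (2022), with which we compare in Section 3.

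**Non-stationary bandits.** Krishnamurthy and Gopalan (2021) give instance-dependent bounds for one agent under slow drift. Jia et al. (2023) and Suk (2024) obtain single-agent minimax rates over Hölder classes. Every mistake of a single agent adds to its regret, so bias plays no separate role there.

**Low-bias estimation.** Low (1995) and Derumigny and Schmidt-Hieber (2023a,b) prove trade-offs between bias and dispersion. Our Lemma 2 is an inequality of their kind. Lemma 1 is a form of the moment-matching method of Lepski et al. (1999). Our estimator borrows the hyperbolic pairing of scales from Robins et al. (2008), and the unbiased estimate of a reciprocal normal mean from Voinov (1985). Signaling through collisions follows Boursier and Perchet (2019).

**Notation:** We write $n=1/\delta$, $\Lambda=\delta T$ and $\ell=\log T$, and take $n$ and $\Lambda$ to be positive integers. We assume $T\le\delta^{-c_0}$ for a fixed $c_0$. The constants $c,C$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on $N,k,\beta,c_0$ and the parameter $\gamma$ below. A tilde also hides powers of $\ell$. All results hold for $\delta$ small enough in terms of these parameters.

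## 3 Problem Setup

There are $N\ge2$ agents and $k\ge N$ arms. In each round $t\le T$, every agent pulls an arm. Each pulled arm $a$ goes to the agent $j$ of smallest index that pulled it, and this agent receives an independent $\mathcal N(\mu_{j,a,t},1)$ reward. The others receive $0$ and learn that they were blocked.

The stable arm $a_j^*(t)$ is the best arm for agent $j$ outside $\{a_1^*(t),\dots,a^*_{j-1}(t)\}$, with ties broken by index. If agent $j$ pulls $A_j(t)$, its regret is
$$R_j=\sum_{t=1}^T\mathbb E\big[\mu_{j,a_j^*(t),t}-\mu_{j,A_j(t),t}\mathbf 1\{j\text{ is not blocked}\}\big].$$
For $j\ge2$ a summand can be negative. We say that round $t$ occurs at *time* $t/n$.

**Definition 1 (Smooth market).** Let $1\le\beta\le2$. A market is *$\beta$-smooth* if $\mu_{j,a,t}=f_{j,a}(t/n)$, where each $f=f_{j,a}:[0,\Lambda]\to[0,1]$ is continuously differentiable and
$$|f'(x)|\le1,\qquad |f'(x)-f'(y)|\le2|x-y|^{\beta-1}.$$

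The first condition gives drift at most $\delta$ per round. For $\beta=1$ it implies the second.

**Definition 2 (Generic market).** A *gap* is a function $g=f_{j,a}-f_{j,b}$, one for each agent and unordered pair of arms. It is *small* at $x$ if $|g(x)|<\gamma$. A market is *$\gamma$-generic*, $0<\gamma\le1$, if:

1. $|g'(x)|\ge\gamma$ whenever a gap $g$ is small at $x$;
2. at most one gap is small at any time, and none is small at $0$ or $\Lambda$.

Adding almost any constants to continuously differentiable means makes these conditions hold for some $\gamma$. Indeed, by Sard's theorem all zeros of the gaps are then simple, distinct and interior, and compactness supplies $\gamma$. Some condition of this kind is needed, since undetectable gaps prevent sublinear regret even in stationary markets (see Lin et al., 2024).

For a given algorithm, let $\mathsf R_1$ and $\mathsf R$ be the suprema of $R_1$ and of $\max_jR_j$ over all $\beta$-smooth, $\gamma$-generic markets. Algorithms may know $T,\delta,\beta$ and $\gamma$.

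**The earlier bound.** Theorem 1 of Ghosh et al. (2022) sums over blocks of about $\delta^{-2/3}$ rounds. In the $i$-th block from a reversal, their dynamic gap $\lambda$ is of order $i\delta^{1/3}$, up to logarithms. They charge $1/\lambda$ per block to Agent 1 and $1/\lambda^2$ to Agent 2. Over $\Theta(\delta T)$ reversals this gives $\tilde O(T\delta^{2/3})$ and $\tilde O(T\delta^{1/3})$ respectively, whatever the value of $\beta$.

Our bounds are indexed by a time scale
$$h\in\mathcal H:=\big[\delta^{\beta/(2\beta+1)},\ \delta^{1/3}\big].$$

## 4 Warm-up: One reversal

### 4.1 Problem Complexity: Cost and Bias

Let $g:[0,1]\to\mathbb R$ be negative before its zero $\tau$ and positive after it. A *player* chooses $y_t\in\{0,1\}$ for $t=1,\dots,n$, using past observations and private randomness. If $y_t=1$, it observes an independent $\mathcal N(g(t/n),1)$ variable. Otherwise it observes nothing. This describes Agent 1 when $y_t=1$ means pulling the rising arm and all other means are known.

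**Definition 3.** The cost and bias of a player on $g$ are
$$\mathrm{Cost}(g)=\mathbb E\sum_t|g(t/n)|\,\big|y_t-\mathbf 1\{t>n\tau\}\big|,\qquad \mathrm{Bias}(g)=\mathbb E\sum_t\big(y_t-\mathbf 1\{t>n\tau\}\big).$$

### 4.2 Lower Bound

**Proposition 1.** For $h\in\mathcal H$, let $\mathcal G_h$ be the finite family of gaps constructed in Appendix A.1. For every player there is a $g\in\mathcal G_h$ with
$$\mathrm{Cost}(g)\ge c\,n\,\delta^{3/2}h^{-5/2}\qquad\text{or}\qquad|\mathrm{Bias}(g)|\ge c\,n\,h^\beta/\ell^2 .$$
If $h=\delta^{\beta/(2\beta+1)}$, some $g\in\mathcal G_h$ satisfies the second inequality.

**Discussion:** Near the reversal, with $\bar x=x-\frac12$ and $\omega=h/\ell$, the hard gaps are proportional to
$$\bar x-z\pi\omega+\xi\alpha\cos(\bar x/\omega),\qquad z\in\mathbb Z,\quad\xi=\pm1,\quad\alpha\asymp\omega^\beta.$$
The ripple moves the zero by about $\alpha$, in a direction set by $\xi(-1)^z$. An unbiased player must respond to this product. The sign $\xi$ is barely visible, so the response must be large. The parity of $z$ is invisible until about $h^{-2}$ observations have been made. To collect them, the player must either explore long before the reversal or respond long after it.

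## 5 Lower bound with $N$ competing agents

Call an algorithm *one-way* if Agent 1's pulls depend only on its own past rewards and on randomness, which may be shared. Every decentralized algorithm is one-way, because Agent 1 is never blocked. So is DNCB with its black board, which Agent 1 never reads.

**Theorem 1 (Lower bound).** There is a $\gamma_0(k)>0$ such that, for $\gamma\le\gamma_0(k)$, every one-way algorithm satisfies:

1. $\mathsf R\ge c\,T\delta^{\beta^2/(2\beta+1)}/\ell^2$;
2. for each $h\in\mathcal H$, either $\mathsf R_1\ge c\,T\delta^{3/2}h^{-5/2}$ or $\mathsf R\ge c\,Th^\beta/\ell^2$.

If $N\ge3$ and $T=1/\delta$, both statements hold for all algorithms, including centralized ones.

**Discussion:** For $\beta=1$, part 1 gives $\mathsf R=\tilde\Omega(T\delta^{1/3})$. This matches the forced-exploration term of Ghosh et al. (2022), and it holds even if Agent 1 is willing to give up its own better rate.

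## 6 A matching algorithm without Black Board

We call the algorithm Share-and-Settle. Given $h\in\mathcal H$, put
$$H=\delta/h^2,\qquad\sigma=\sqrt{\delta/h},\qquad P=\lceil n\sigma\ell^3\rceil,\qquad p=P/n.$$
These satisfy
$$\delta^{2/5}\le h\le\delta^{1/3}\le\sigma\le H\le\delta^{1/5},\qquad H^\beta\le h=(nH)^{-1/2},\qquad\sigma H=\delta^{3/2}h^{-5/2}.\tag{1}$$

**Copies.** Each reward $Y\sim\mathcal N(\mu,1)$ is split in the standard way. The agent draws independent $E_0,\dots,E_4\sim\mathcal N(0,5)$, with average $\bar E$, and sets $Y^{(i)}=Y+E_i-\bar E$. The five copies are independent $\mathcal N(\mu,5)$ variables. Copies 1 to 4 are used only in the estimate $\hat\tau$ below. Every other decision uses copy 0.

**Epochs.** Rounds are grouped into epochs of length $P$. Each epoch begins with the same number $Q=O(\ell)$ of *control rounds*, and the rest are *working rounds*. The control rounds do three things.

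- *Rank estimation* (Sankararaman et al., 2021). In the $i$-th of $N-1$ rounds, agents not yet matched pull arm $i$ and the others keep their arm. Agent $j<N$ is first matched in round $j$.
- *Survey.* For $i=1,\dots,k$, agent $j$ pulls arm $j+i \pmod k$ for $\lceil C\ell/\gamma^2\rceil$ consecutive rounds, with $C$ large. It ranks the arms by these sample means.
- *Announcement.* In order of rank, each agent fixes a plan for the working rounds and sends it to each lower agent. To send a bit, the receiver pulls arm 1, the sender pulls arm 1 or 2, and everyone else pulls arm 2. A plan takes $O(\ell)$ bits.

The default plan is the survey ranking. Under it, the agent pulls in each working round its best-ranked arm that the plans of higher agents leave free.

**Episodes.** An agent with no open episode opens one if all higher agents announce default plans and its two best free arms have survey means within $\gamma/2$. Let $b$ be the better of the two, $a$ the other, $g=f_{j,a}-f_{j,b}$, and $x_s$ the starting time of the epoch. The episode closes at the first survey that estimates $g$ to be at least $3\gamma/4$. Until then, the agent spends its working rounds as follows.

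> 1. **Probe.** In epoch $e$, alternate between $a$ and $b$ for $2q_e$ rounds, then pull $b$. Here $q_e=\lceil3200\,\ell/(|\hat g_{e-1}|+p)^2\rceil$, and $\hat g_e$ is the difference of the two sample means from these $2q_e$ rounds. The survey supplies the initial $\hat g$. Leave this stage after an epoch with $\hat g_e\ge-120p/\gamma$.
> 2. **Share.** Alternate between $a$ and $b$ in all working rounds, computing $\hat g_e$ as before. Leave after an epoch with $\hat g_e\ge7p$. Let $[x_A,x_B]$ be the time span of this stage.
> 3. **Wait.** Pull $a$ for $\lceil H/p\rceil$ epochs, then compute $\hat\tau$.
> 4. **Settle.** Let $N_b$ count the working rounds spent on $b$ in this episode, and let $\nu=n(1-Q/P)$. Pull $b$ for $L$ working rounds, where $L$ is $\lfloor\nu(\hat\tau-x_s)\rfloor-N_b$ truncated to $[0,\lceil130P/\gamma^2\rceil]$. Then pull $a$.

An instruction can be impossible to carry out only outside the good event of Appendix C. In that case the agent acts arbitrarily.

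**Estimating the reversal time.** For a time $x$ and a width $w$, take the pulls of $b$ in $[x-w,x]$ and the pulls of $a$ in $[x,x+w]$, from working rounds only. For each arm, average the (time, reward) pairs over the first third and over the last third of its window, and draw the line through these two points. Let $V(x,w)$ and $S(x,w)$ be the value at $x$ and the slope of the line for $a$ minus the line for $b$. A superscript indicates the copy used.

The pilot $\hat x$ minimizes $|V^{(1)}(x,H)|$ over the times $x\in[x_A,x_B]$ of rounds. If $\beta=1$, set $\hat\tau=\hat x$. Otherwise let $I$ be the least integer with $2^Ih\ge\delta^{1/3}\ell$, and for $0\le i\le I$ put
$$h_i=2^{I-i}h,\qquad w_i=h\max\{1,(nh_i^3)^{-1}\},\qquad V_i=V^{(2)}(\hat x,w_i),\qquad S_i=S^{(3)}(\hat x,h_i).$$
Let $\tilde S=S^{(4)}(\hat x,h_0)$. Its variance $\varsigma^2$ is known from the sampling times. Define
$$J_m=\int_0^{4\ell/\gamma}u^{m-1}e^{-u\tilde S-u^2\varsigma^2/2}\,du\qquad(m=1,2),$$
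$$\hat\tau=\hat x-J_1V_0+J_2\sum_{i=1}^IV_i\,(S_i-S_{i-1}).\tag{2}$$
This is a Newton step from $\hat x$, with the reciprocal slope expanded to first order. A slope measured on a short window is noisy, so it is paired with a value measured on a long one.

### 6.1 Regret Guarantee

**Theorem 2 (Upper bound).** For every $h\in\mathcal H$, Share-and-Settle satisfies
$$\mathsf R_1\le C\ell^6\,T\delta^{3/2}h^{-5/2},\qquad\mathsf R\le C\ell^6\,T\delta^{3/2}h^{-5/2}+C\ell\,Th^\beta.$$

**Corollary 1.** Let $\gamma\le\gamma_0(k)$. The least $\mathsf R$ of a decentralized algorithm is $\tilde\Theta(T\delta^{\kappa(\beta)})$. Subject to $\mathsf R_1=\tilde O(T\delta^{2/3})$, it is $\tilde\Theta(T\delta^{\beta/3})$.

*Proof.* The terms $\delta^{3/2}h^{-5/2}$ and $h^\beta$ agree at $h=\delta^{3/(2\beta+5)}$, which lies in $\mathcal H$ exactly when $\beta\ge3/2$. In that case use this $h$ in both theorems. For $\beta<3/2$, the term $h^\beta$ dominates throughout $\mathcal H$, so use the smallest $h$ and part 1 of Theorem 1.

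For the second claim, use $h=\delta^{1/3}$ in Theorem 2. The converse is part 1 of Theorem 1 if $\beta=1$, and part 2 with $h=\delta^{1/3}\ell^{-C}$ and $C$ large if $\beta>1$. ∎

**Discussion:**

***Two regimes.*** For $\beta<3/2$, the rate is set by a bias that no amount of exploration removes. For $\beta>3/2$, it is set by the cost of reducing the bias. At $\beta=2$, all agents attain $\tilde O(T\delta^{2/3})$. For the horizon $T=1/\delta$, this improves $T^{2/3}$ to $T^{1/3}$.

***What cancels.*** Lower-ranked agents are still displaced near a reversal. Their gains and losses cancel in expectation, separately at each reversal. For $T\ge\delta^{-5/3}$, the bounds of Theorem 2 also hold with high probability for the sum inside the expectation defining $R_j$ (Appendix C.5).

## 7 Conclusion and open problems

We determined the exponent of forced exploration in generic markets for every smoothness between one and two derivatives. Three questions remain: (a) the optimal dependence on $N$, $k$ and $\gamma$, which we have not tracked; (b) whether $\kappa(\beta)$ is attainable without knowing $\beta$, or without Gaussian noise; and (c) whether two-way communication improves the exponent for $N\ge3$ when $T\gg1/\delta$.

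## References

- E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 2023a.
- A. Derumigny and J. Schmidt-Hieber. Lower bounds for the trade-off between bias and mean absolute deviation. arXiv:2303.11706, 2023b.
- A. Ghosh, A. Sankararaman, K. Ramchandran, T. Javidi and A. Mazumdar. Decentralized competing bandits in non-stationary matching markets. arXiv:2206.00120, 2022.
- S. Jia, Q. Xie, N. Kallus and P. Frazier. Smooth non-stationary bandits. arXiv:2301.12366, 2023.
- R. Krishnamurthy and A. Gopalan. On slowly-varying non-stationary bandits. arXiv:2110.12916, 2021.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
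- S. Lin, S. Mauras, N. Merlis and V. Perchet. Stable matching with ties: Approximation ratios and learning. arXiv:2411.03270, 2024.
- L. Liu, H. Mania and M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.
- M. Low. Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, 1995.
- D. Muthirayan, C. Maheshwari, P. Khargonekar and S. Sastry. Competing bandits in time varying matching markets. arXiv:2210.11692, 2022.
- J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- A. Sankararaman, S. Basu and K. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. *AISTATS*, 2021.
- J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.
- V. Voinov. Unbiased estimation of powers of the inverse of mean and related problems. *Sankhyā B*, 1985.
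- L. Xu, G. Ma, P. Weng and Z. Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.

# Supplementary Material

## A Proof of Proposition 1

### A.1 The hard family

Fix a smooth nondecreasing $G:[0,1]\to\mathbb R$ that satisfies $G(1-x)=-G(x)$, equals $\bar x=x-\frac12$ on $[\frac14,\frac34]$, and is constant near $0$ and near $1$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a large constant $C_1$ and a small constant $\rho\in(0,1)$, put
$$\omega=h/\ell,\qquad K=\lceil\log_2n\rceil\asymp\ell,\qquad d=4K\omega,\qquad D=C_1d^{1/\beta},\qquad\alpha=\omega^\beta/C_1,$$
$$g_{z,\xi}(x)=\rho\big[G(x)-z\pi\omega\,\psi(\bar x/D)+\xi\alpha\,\psi(\bar x/d)\cos(\bar x/\omega)\big].$$
The family $\mathcal G_h$ consists of these functions for $z\in\{0,\dots,K\}$ and $\xi=\pm1$.

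If $|\varphi'|\le A/B$ and $|\varphi''|\le A/B^2$, then $\varphi'$ is $(\beta-1)$-Hölder with constant $2A/B^\beta$. This applies to the two perturbations of $G$, with $(A,B)=(O(d),D)$ and $(O(\alpha),\omega)$. For large $C_1$, the derivative of their sum is therefore bounded by $\frac12$ and has Hölder constant at most $1$. Both perturbations vanish outside $[\frac14,\frac34]$.

So each $g\in\mathcal G_h$ has $g'\ge\rho/2$ on $[\frac14,\frac34]$ and $|g|\ge\rho/4$ elsewhere. It has a single zero $\tau$, and
$$|g(x)|\ge\tfrac\rho4|x-\tau|.\tag{3}$$

Both cutoffs equal $1$ for $|\bar x|\le d$. Hence $\tau=\frac12+z\pi\omega+u$, where $u\in[-\alpha,\alpha]$ solves $u=-\xi(-1)^z\alpha\cos(u/\omega)$. Since $\alpha\le\omega/2$, we have $\xi(-1)^zu\le-\alpha/2$.

For a function $F(z,\xi)$, define
$$\mathcal DF=2^{-K-1}\sum_{\xi=\pm1}\sum_{z=0}^K\xi(-1)^z\binom Kz F(z,\xi).$$
Then $|\mathcal DF|\le\max|F|$, and $\mathcal DF=0$ if $F$ does not depend on $\xi$. In particular, $\mathcal D\tau\le-\alpha/2$.

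Let $t_0=\lfloor n/2\rfloor$, $U=\sum_{t\le t_0}y_t$ and $Z=U-\sum_{t>t_0}(1-y_t)$. Then $\mathrm{Bias}=\mathbb EZ-t_0+\lfloor n\tau\rfloor$, so
$$\max_{\mathcal G_h}|\mathrm{Bias}|\ \ge\ n\alpha/2-|\mathcal D\,\mathbb EZ|-1.\tag{4}$$
Note that $n\alpha\ge c\,nh^\beta/\ell^2$, which tends to infinity by (1).

### A.2 Technical Preliminaries

**Lemma 1 (The parity of $z$ is invisible).** Let $|X|\le n$, and let $X$ be determined by the history up to a stopping time. Suppose that at most $M$ observations with $|\bar x|\le2D$ are made by that time, where $eKM(\pi\omega)^2\le1$. Then $|\mathcal D\,\mathbb EX|\le1$.

*Proof.* Fix $\xi$ and let $z$ be real. The likelihood ratio of the stopped history under $g_{z,\xi}$ against $g_{0,\xi}$ is $\exp(zA-z^2B/2)$. Here $0\le B\le B_0:=M(\pi\omega)^2$, and $A$ has all exponential moments. Thus
$$F(z)=\mathbb E_{0,\xi}\big[Xe^{zA-z^2B/2}\big]$$
is entire and equals $\mathbb E_{z,\xi}X$ for real $z$. The likelihood ratio at $\operatorname{Re}z$ has mean one, so $|F(z)|\le n\exp((\operatorname{Im}z)^2B_0/2)$.

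Cauchy's estimate on circles of radius $\sqrt{K/B_0}$ gives, on the real line,
$$|F^{(K)}|\le n\,K!\,(eB_0/K)^{K/2}\le n\,(eKB_0)^{K/2}\le n.$$
The $K$-th finite difference of $F$ is an average of $F^{(K)}$. Hence $|\mathcal D\,\mathbb EX|\le2^{-K}n\le1$. ∎

**Lemma 2 (The sign $\xi$ is faint).** For every function $W$ of the history with $|W|\le2n$,
$$|\mathcal D\,\mathbb EW|\le C\ell\alpha\sqrt{n\omega}\,\max_{\mathcal G_h}\mathbb E|W|+1.$$

*Proof.* Fix $z$, and let $\eta^2=\sum_t(g_{z,+}-g_{z,-})(t/n)^2$. Then
$$\eta^2\lesssim n\ell\omega\alpha^2\le n\ell\omega^3\le\ell^{-2}.$$
Under either law, the log-likelihood ratio is a martingale with sub-Gaussian variance proxy at most $\eta^2$, plus a term of size at most $\eta^2/2$. Its absolute value is therefore at most $3\eta\sqrt\ell\le1$, except on an event of probability at most $2n^{-2}$ under each law.

Off that event, the likelihood ratio is within $6\eta\sqrt\ell$ of $1$. So
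$$|\mathbb E_{z,+}W-\mathbb E_{z,-}W|\le6\eta\sqrt\ell\;\mathbb E_{z,-}|W|+8/n.$$
Averaging over $z$ proves the lemma. ∎

### A.3 The smallest $h$

Let $h=\delta^{\beta/(2\beta+1)}$. At most $M=4Dn+1$ rounds have $|\bar x|\le2D$, and
$$KM\omega^2\lesssim\ell^{1+1/\beta}\,n\,\omega^{2+1/\beta}=1/\ell.$$
So Lemma 1 applies to $X=Z$, and (4) gives the bound on the bias.

### A.4 General $h$

Let $m=\lfloor(2e\pi^2K\omega^2)^{-1}\rfloor$. Then $m=o(n)$, and $nd/m\lesssim n\ell^2\omega^3\le1/\ell$. Hence $|n\tau-t_0|\le m/8$ on $\mathcal G_h$. Split $Z=X+W$, where
$$X=\mathbf 1\{U<m\}\Big(U-\sum_{t_0<t\le t_0+m}(1-y_t)\Big).$$
Stop at the $m$-th observation if it occurs by round $t_0$, and at round $t_0+m$ otherwise. This determines $X$ using at most $2m$ observations. By Lemma 1, $|\mathcal D\,\mathbb EX|\le1$.

The remainder satisfies
$$|W|\le U\,\mathbf 1\{U\ge m\}+\sum_{t>t_0+m}(1-y_t).$$
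If $U\ge m$, at least $U/2$ of the early pulls occur $m/4$ or more rounds before $n\tau$. Every round in the last sum is at least $m/4$ rounds after $n\tau$. By (3), each of these mistakes costs at least $\rho m/(16n)$. Thus $\mathbb E|W|\lesssim(n/m)\,\mathrm{Cost}$.

Lemma 2 and (4) now give
$$n\alpha/2\le\max|\mathrm{Bias}|+C\ell\alpha\sqrt{n\omega}\,\frac nm\max\mathrm{Cost}+3.$$
So either $\max|\mathrm{Bias}|\ge n\alpha/8$, or
$$\max\mathrm{Cost}\ \ge\ \frac{c\,m}{\ell\sqrt{n\omega}}\ \ge\ c\,\ell^{-2}n^{-1/2}\omega^{-5/2}\ \ge\ c\,n\,\delta^{3/2}h^{-5/2}.\qquad∎$$

## B Proof of Theorem 1

All means not specified below are constants in $[0,\frac18]$, spaced at least $1/(8k)$ apart for each agent. We take $\gamma_0=\min\{\rho/4,1/(8k)\}$.

### B.1 The means of Agent 1

Divide $[0,\Lambda]$ into unit intervals. Arm 1 rises and arm 2 falls on the odd intervals, and the roles are exchanged on the even ones. In local coordinates, the falling arm has mean $\frac12-\rho G/2$. The rising arm has mean $\frac12-\rho G/2+g$ for some $g\in\mathcal G_h$. These pieces join smoothly. For small $\rho$, the two means stay in $[\frac38,\frac58]$ and satisfy Definitions 1 and 2.

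Choose the functions $g$ one interval at a time. Once the earlier ones are fixed, Agent 1 acts on the $i$-th interval as a player of Section 4. Its earlier history and its rewards from other arms have laws that do not depend on the current $g$, so they count as private randomness. Choose the $g$ given by Proposition 1. Later choices do not affect the resulting $\mathrm{Cost}_i$ and $\mathrm{Bias}_i$.

We have $R_1\ge\sum_i\mathrm{Cost}_i$. So if the cost alternative holds on at least half of the intervals, part 2 follows. Otherwise,
$$\sum_i|\mathrm{Bias}_i|\ge c\,Th^\beta/\ell^2.\tag{5}$$
For the smallest $h$, we can always arrange (5). It remains to show that (5) implies $\mathsf R\ge c\,Th^\beta/\ell^2$.

### B.2 The means of Agent 2

Let $e_t=\mathbb P(A_1(t)=1)-\mathbf 1\{a_1^*(t)=1\}$, and let $\Sigma_i$ be the sum of $e_t$ over the $i$-th interval. Agent 1 pulls arms outside $\{1,2\}$ at most $4R_1$ times in expectation. Allowing for one tied round per interval,
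$$\sum_i|\Sigma_i|\ge\sum_i|\mathrm{Bias}_i|-4R_1-\Lambda.$$

Give Agent 2 mean $\frac12+\phi$ on arm 1 and mean $\frac12$ on arm 2. Here $\phi=\pm\frac14+\chi$, for a smooth $\chi$ with $|\chi|\le\frac1{16}$. No gap of Agent 2 is ever small. When Agent 1 takes one of arms 1 and 2, Agent 2 earns at most the mean of the other. Therefore
$$R_2\ge\sum_t\phi(t/n)\,e_t-4R_1.$$
Since the algorithm is one-way, neither $e_t$ nor $R_1$ depends on $\phi$. So for one of the two signs,
$$R_2\ge\sum_t\chi(t/n)\,e_t-4R_1.$$

On the $i$-th interval, let $\chi$ be $c_2\operatorname{sign}(\Sigma_i)$ times a fixed smooth bump. The bump takes values in $[0,1]$, equals $1$ on the middle half, and vanishes near the ends. For a small constant $c_2$, the market is $\beta$-smooth and $\gamma$-generic.

Outside the middle halves, each mistake costs Agent 1 at least $\rho/4$. The sum of $|e_t|$ over those rounds is thus at most $4R_1/\rho$. Altogether,
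$$R_2+CR_1\ge c_2\sum_i|\mathrm{Bias}_i|-\Lambda,$$
and (5) gives the claim.

### B.3 Centralized algorithms

Let $N\ge3$ and $\Lambda=1$. Give Agent 2 mean $1$ on arm 1, give Agent 3 mean $1$ on arm 2, and give both mean $\frac12$ on arm 3. Only Agent 1's pulls of arm 1 carry information about $g$. Any algorithm is therefore a player, and Proposition 1 applies.

Put $y_t^*=\mathbf 1\{t>n\tau\}$. Except in a possible tied round, the stable payoffs of Agents 2 and 3 are $1-y_t^*/2$ and $(1+y_t^*)/2$. Agent 2 earns at most $1-y_t/2$. Agent 3 earns at most $(1+y_t)/2$ unless Agent 1 pulls an arm outside $\{1,2\}$. Hence
$$R_1\ge\mathrm{Cost},\qquad R_2\ge\mathrm{Bias}/2-1,\qquad R_3\ge-\mathrm{Bias}/2-4R_1-1.$$
Both parts follow. ∎

## C Proof of Theorem 2

### C.1 Technical Preliminaries

Draw in advance the independent $\mathcal N(0,5)$ noise of every copy, for every agent, arm and round.

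**Definition 4 (Good event).** Let $\mathcal E$ be the following event. For every agent, arm, and arithmetic progression of $q$ rounds with step $1$ or $2$, the average noise of copy 0 is at most $\sqrt{50\ell/q}$ in absolute value.

A union bound gives $\mathbb P(\mathcal E^c)=O(T^{-3})$, so $\mathcal E^c$ contributes $O(1)$ to the regret. **From now on we condition on a value of the copy-0 noise that lies in $\mathcal E$.** Each survey mean is then within $\gamma/100$ of the true mean throughout its epoch.

A *tie interval* is a maximal interval on which a given gap is small. By Definition 2, tie intervals are disjoint, and on each of them the gap moves monotonically between $-\gamma$ and $\gamma$. Since $|g'|\le2$, there are at most $\Lambda/\gamma$ of them. On a tie interval of agent $j$, the stable arms of the higher agents are constant. Call the interval *active* if its two arms are the best two for agent $j$ among the remaining arms.

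**Lemma 3 (Behavior of the market).** Each active interval contains exactly one episode, and there are no other episodes. In an episode $g$ is increasing. It opens with $g\le-0.47\gamma$ and closes with $g\ge0.73\gamma$. During an episode, all other agents follow their true rankings. In working rounds outside episodes, the matching is stable.

*Proof.* We argue by induction over epochs. If agent $j$ opens an episode, then $|g|\le0.52\gamma$ throughout the epoch. All other gaps are then at least $\gamma$ and are ordered correctly by the surveys. So the epoch lies in an active interval.

Conversely, take an active interval and name its arms so that $g$ increases. Inside it, the opening condition fails while $g<-0.52\gamma$ and holds when $|g|\le0.48\gamma$. Since $g$ moves by at most $2p=o(1)$ per epoch, an episode opens with $g\le-0.47\gamma$ and with the arms named correctly. It closes with $g\in[0.73\gamma,0.78\gamma]$, inside the interval, and cannot reopen there. Meanwhile no other agent has a small gap, so no other agent has an episode or a wrong ranking.

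Finally, suppose no episode is open and the matching is unstable. Consider the first agent not on its stable arm. The arm it pulls and its stable arm have means within $\gamma/50$, and all its other gaps are at least $\gamma$. So these are its two best free arms in the survey, and it would have opened an episode. ∎

Settlement lengths affect neither the surveys nor the first three stages of any episode. Those stages are therefore deterministic under our conditioning, and copies 1 to 4 keep their Gaussian law.

### C.2 Timing of an episode

Fix an episode, and let $\tau$ be the zero of $g$ in it. We have $\gamma\le g'\le2$ throughout. Any time interval of length $u$ contains $\nu u+O(Q)$ working rounds. Also $q_e\lesssim\ell/p^2=o(P)$, because $np^3\ge\ell^9$, so the probes fit in an epoch.

**Lemma 4.** The sharing stage satisfies
$$36p/\gamma\le\tau-x_A\le252p/\gamma^2,\qquad0<x_B-\tau\le28p/\gamma.$$
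The probing stage pulls $a$ in $o(P)$ working rounds, and the distances of their times from $\tau$ sum to $O(\ell^2/p)$. Moreover,
$$3P\le\nu(\tau-x_s)-N_b\le127P/\gamma^2.\tag{6}$$

*Proof.* Let $g_e$ be the gap at the start of epoch $e$. On $\mathcal E$, we have $|\hat g_e-g_e|\le(|\hat g_{e-1}|+p)/4+2p$. We claim that
$$|\hat g_e-g_e|\le|g_e|/2+6p.\tag{7}$$
The bound (7) for $e-1$, or the accuracy of the survey in the first epoch, gives
$$|g_e|/2-7p\le|\hat g_{e-1}|\le\tfrac32|g_e|+9p.$$
The upper inequality proves (7) for $e$. The lower one gives $q_e\lesssim\ell/(|g_e|+p)^2$.

Write $M=120/\gamma$, and let $e$ be the last probing epoch. Then $\hat g_e\ge-Mp>\hat g_{e-1}$. By (7),
$$g_e\ge-(2M+12)p,\qquad g_{e-1}<-\tfrac23(M-6)p.$$
Hence $(M/3-4)p\le\tau-x_A\le(2M+12)p/\gamma$, which gives the bounds on $x_A$. Also by (7), the condition $\hat g_e\ge7p$ fails when $g_e\le0$ and holds when $g_e\ge26p$. This gives the bounds on $x_B$.

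A probing epoch that starts at distance $u\ge p$ from $\tau$ has $q_e\lesssim\ell/u^2$, and these distances are spaced $p$ apart. So $\sum q_e\lesssim\ell/p^2=o(P)$ and $\sum q_eu\lesssim\ell^2/p$.

Finally, sharing spends half of its working rounds on $b$. Thus
$$\nu(\tau-x_s)-N_b=\tfrac\nu2\big[(\tau-x_A)-(x_B-\tau)\big]+o(P),$$
which gives (6). ∎

It follows that the settlement pulls of $b$ end by time $\tau+O(H+p)$, well before the episode closes.

### C.3 Bias of the estimator

Let $x\in[x_A,x_B]$ and $h\le w\le\max\{H,p\}$. Before $x$, the agent either pulls $b$ or alternates. After $x$, until the wait ends, it either pulls $a$ or alternates. Since $nh\gg Q$, each third of the two windows contains at least $cnw$ pulls of the relevant arm.

The fitted lines reproduce affine means exactly, and each mean is within $O(w^\beta)$ of its tangent at $x$. Hence $V$ and $S$ are Gaussian, with
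$$\begin{aligned}\mathbb EV(x,w)&=g(x)+O(w^\beta),&\operatorname{Var}V(x,w)&\lesssim(nw)^{-1},\\\mathbb ES(x,w)&=g'(x)+O(w^{\beta-1}),&\operatorname{Var}S(x,w)&\lesssim(nw^3)^{-1}.\end{aligned}\tag{8}$$
All widths that we use are in this range, since $h_0\le2\delta^{1/3}\ell\le p$ and $w_i\le H$.

By (1), (8) and a union bound, with probability at least $1-1/n$ we have $|V^{(1)}(x,H)-g(x)|\lesssim h\sqrt\ell$ for all candidates $x$. Some candidate lies within $1/n$ of $\tau$. On this event, therefore,
$$|g(\hat x)|\lesssim h\sqrt\ell,\qquad|\hat x-\tau|\lesssim h\sqrt\ell.\tag{9}$$

**Lemma 5.** Conditionally on any pilot satisfying (9),
$$|\mathbb E\hat\tau-\tau|\lesssim\ell h^\beta,\qquad\mathbb P(|\hat\tau-\tau|>p)\le n^{-2},\qquad\mathbb E(\hat\tau-\tau)^2\le1.$$

*Proof.* For $\beta=1$ this follows from (9), so let $\beta>1$. Put $v=g(\hat x)$, $s=g'(\hat x)$, $v_i=\mathbb EV_i$ and $s_i=\mathbb ES_i$. By (8), all $s_i$ lie in $[\gamma/2,3]$.

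*Bias.* We have $\mathbb E\exp(-u\tilde S-u^2\varsigma^2/2)=e^{-us_0}$, so $\mathbb EJ_m=s_0^{-m}+O(1/n)$. The factors of each product in (2) come from different copies. Therefore
$$\mathbb E\hat\tau=\hat x-\frac{v_0}{s_0}+\frac1{s_0^2}\sum_{i=1}^Iv_i(s_i-s_{i-1})+O(\ell/n).$$
Since $w_0=h$, we have $v_0=v+O(h^\beta)$. For $i\ge1$,
$$|v_i-v|\,|s_i-s_{i-1}|\lesssim w_i^\beta h_i^{\beta-1}\le h^\beta\max\{1,\ n^{-\beta}h_i^{-(2\beta+1)}\}=h^\beta.$$
The last step uses $h_i\ge h\ge\delta^{\beta/(2\beta+1)}$, the same threshold as in the lower bound.

Replace every $v_i$ by $v$ and telescope. As $I\lesssim\ell$, this gives
$$\mathbb E\hat\tau=\hat x-v\Big(\frac1{s_0}-\frac{s_I-s_0}{s_0^2}\Big)+O(\ell h^\beta).$$
The bracket equals $1/s_I+O((s_I-s_0)^2)$. By (1) we have $h_0^2\le h$, so $(s_I-s_0)^2\lesssim h_0^{2(\beta-1)}\le h^{\beta-1}$. Also $1/s_I=1/s+O(h^{\beta-1})$. With (9), we obtain
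$$\mathbb E\hat\tau=\hat x-v/s+O(\ell h^\beta).$$
On the other hand, $0=g(\tau)=v+s(\tau-\hat x)+O(|\tau-\hat x|^\beta)$. So $\tau=\hat x-v/s+O(\ell h^\beta)$ as well.

*Fluctuation.* With probability at least $1-n^{-2}$, each of $\tilde S$, $V_i$ and $S_i$ is within $C\sqrt\ell$ standard deviations of its mean. Since $\varsigma^2\lesssim\ell^{-3}$, we then have $\tilde S\ge\gamma/4$, so $J_1,J_2=O(1)$.

As $w_i\le H$, (1) gives $w_i^\beta\le h\le(nw_i)^{-1/2}$. By (8) and (9),
$$|V_i|\lesssim\sqrt{\ell/(nw_i)},\qquad|S_i-S_{i-1}|\lesssim1+\sqrt{\ell/(nh_i^3)}\lesssim\sqrt{\ell w_i/h}.$$
Each product in (2) is thus $O(\ell\sigma)$, and $|\hat\tau-\tau|\lesssim\ell^2\sigma=o(p)$.

*Second moment.* The last display also bounds the root mean squares of $V_i$ and $S_i-S_{i-1}$. For $u\le4\ell/\gamma$,
$$\mathbb E\exp(-2u\tilde S-u^2\varsigma^2)\le e^{u^2\varsigma^2}=O(1),$$
so $\mathbb EJ_m^2\lesssim\ell^4$. By independence, $\mathbb E(\hat\tau-\tau)^2=\tilde O(\sigma^2)\le1$. ∎

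### C.4 Regret in one episode

Let $\Delta=N_b+L-\nu(\tau-x_s)$. By (6), we always have $|\Delta|\lesssim P$. When $|\hat\tau-\tau|\le p$, (6) also shows that $L$ is not truncated, so $\Delta=\nu(\hat\tau-\tau)+O(1)$.

By Lemma 5 and Cauchy–Schwarz, the event $|\hat\tau-\tau|>p$ contributes $O(1)$ to the conditional expectations of both $\Delta$ and $\nu(\hat\tau-\tau)$. A pilot violating (9) contributes $O(P/n)$ to $\mathbb E\Delta$. Hence
$$|\mathbb E\Delta|\lesssim\ell\,nh^\beta.\tag{10}$$

Let the episode belong to agent $j$, and let $y_t=1$ if it pulls $a$ and $y_t=0$ if it pulls $b$. By Lemma 3, the market is in the stable matching $M^+$ of times after $\tau$ when $y_t=1$. It is in the stable matching $M^-$ of times before $\tau$ when $y_t=0$.

For any agent $r$, put $\phi_r=f_{r,M^+(r)}-f_{r,M^-(r)}$. This function is $2$-Lipschitz and bounded by $1$. Up to one tied round, agent $r$'s regret over the working rounds of the episode is
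$$\sum_t\phi_r(t/n)\big(\mathbf 1\{t>n\tau\}-y_t\big)\ \le\ \phi_r(\tau)\big(\Delta+O(Q)\big)+2\sum_{t:\ y_t\ne\mathbf 1\{t>n\tau\}}|t/n-\tau|.\tag{11}$$

By Lemma 4, probing contributes $O(\ell^2/p)$ to the last sum and sharing contributes $O(Pp)$. Waiting contributes nothing, and settling contributes $O(P(H+p))$. By (1),
$$\ell^2/p\le n^{1/3}\le n\sigma H,\qquad P(H+p)\lesssim\ell^6n\sigma H.$$
With (10), the expectation of (11) is at most
$$C|\phi_r(\tau)|\,\ell\,nh^\beta+C\ell^6n\sigma H.$$
For Agent 1 the first term vanishes, because $\phi_1=g$ if $j=1$ and $\phi_1\equiv0$ otherwise.

### C.5 Total regret up to time $T$

There are at most $\Lambda/\gamma$ episodes. Other working rounds incur no regret, by Lemma 3. Control rounds cost at most $Q\lceil T/P\rceil\lesssim\Lambda\ell/p\le T\sigma H$. Summing, and using $\sigma H=\delta^{3/2}h^{-5/2}$, proves Theorem 2. ∎

For the high-probability statement in Section 6.1, note that under our conditioning the only random part of the sum defining $R_j$ comes from the settlement lengths. These use disjoint data, so they are independent, and each affects $O(P)$ rounds. By Hoeffding's inequality, the sum exceeds its conditional mean by at most $O(P\sqrt{\Lambda\ell})$ with probability $1-1/T$. This is $O(\ell^6T\sigma H)$ once $\Lambda\ge H^{-2}$, which holds when $T\ge\delta^{-5/3}$.
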